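# ALMOST SURE KKT CONVERGENCE OF FIBER-SAMPLED STOCHASTIC MIRROR DESCENT WITH BARRIER KERNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fiber-sampled stochastic mirror descent is an inexpensive method for canonical polyadic decomposition (CPD) under the β-divergence. Its existing guarantee assumes compact constraints and bounded gradient moments, and shows that an expected Bregman residual vanishes along a subsequence. This work strengthens the conclusion without changing the algorithm. For the logarithmic kernel, every $\beta\ge1$, and step sizes of order $t^{-\gamma}$ with $2/3<\gamma\le1$, both assumptions are removed. Almost surely, the whole sequence converges, up to column scaling, to one Karush–Kuhn–Tucker (KKT) point, which may lie on the boundary. The asymptotic form of every factor entry is also determined. Under simplex constraints and the original moment assumption, whole-sequence convergence extends to $\beta<1$ and to the entropy kernel, and a weighted sum of KKT gaps is finite for inverse power kernels. An example shows that convergence to KKT points can fail for every $\gamma<1/2$.

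***Index Terms***— Tensor decomposition, β-divergence, stochastic mirror descent, KKT point, o-minimal geometry

## 1. INTRODUCTION

CPD under the β-divergence is a standard model for count data and other nonnegative multiway data. Pu, Ibrahim, Fu and Hong [1, 2] proposed fitting it by combining fiber sampling [3, 4] with stochastic mirror descent (MD). Theorem 1 of [1] assumes compact constraint sets, diminishing step sizes, and a bounded second moment of the sampled gradient. It concludes that $\liminf_t\mathbb E[D_\phi(\hat A^t,A^t)]=0$, where $\hat A^t$ is a Bregman proximal point of the iterate $A^t$.

Three questions remain. First, the nonnegative orthant is not compact, and the gradient is unbounded for $\beta<2$, so one would like to drop the assumptions. Second, the theorem does not say whether a single run converges. Third, the kernels recommended for $\beta\le1$, namely $y\log y$, $-\log y$ and $y^{\beta-1}$, have infinite slope at zero. For such *steep* kernels, Bregman residuals can vanish at boundary points that are not KKT points [5]. This matters whenever a factor has a zero entry.

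Later work answers parts of these questions. The rates in [6] use Bregman-type stationarity measures. Whole-sequence convergence for non-Euclidean CPD was obtained in [7], with variance reduction and a kernel whose gradient is Lipschitz. The last-iterate result for reshuffled MD in [8] assumes bounded dual iterates, which excludes boundary limits. Euclidean stochastic methods converge under Łojasiewicz inequalities [9, 10], and [10] covers the exponents $2/3<\gamma\le1$. Boundary limits of bounded *deterministic* MD sequences were recently handled in [11, 12] through a scaled Łojasiewicz inequality. That inequality holds for kernels with closed domain, but it fails for $-\log y$ even with a linear objective [12, Example 2].

In this paper, sampling noise, barrier kernels, the singular loss and possibly unbounded factors are treated together. We change variables as in [12] and absorb the noise into small perturbations of a descent curve. We then remove the unbounded drift of this curve one direction at a time, passing to logarithmic time after each removal. The Lyapunov functions are inspired by the control functions of Kurdyka, Mostowski and Parusiński [13]. Related recent results on limiting directions [14] and non-oscillation [15] concern exact gradient trajectories and are not used here.

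## 2. NONNEGATIVE CPD UNDER β-DIVERGENCE

Let $X\ge0$ be a tensor of size $I_1\times\cdots\times I_N$, with $N\ge2$ and index set $\mathcal I$. If $\beta<1$, assume $X>0$. For factors $A_n\in\mathbb R_+^{I_n\times R}$, put

$$P_{\boldsymbol i,r}=\prod_{n=1}^NA_n(i_n,r),\qquad M_{\boldsymbol i}=\sum_{r=1}^RP_{\boldsymbol i,r},\qquad F=\frac1{|\mathcal I|}\sum_{\boldsymbol i}d_\beta(X_{\boldsymbol i},M_{\boldsymbol i}).$$

Here $d_\beta\ge0$ is the unsmoothed β-divergence. Its derivative in the second argument is $d'_\beta(X,M)=M^{\beta-1}-XM^{\beta-2}$.

We collect all factor entries in a vector $x\in\mathbb R^d$ and minimize $F(x)$ under one of two types of constraints.

- **(O) Orthant:** $x\ge0$.
- **(S) Simplices:** the entries of each $A_n$ are partitioned into groups, such as columns or rows. Each group is nonnegative and has a prescribed positive sum. A singleton group is a fixed entry.

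A feasible $x$ with $F(x)<\infty$ is a *KKT point* if

$$\begin{aligned}&\text{(O)}\quad \partial_kF\ge0\ \text{ and }\ x_k\partial_kF=0\quad\text{for all }k,\\&\text{(S)}\quad \partial_lF\le\partial_kF\quad\text{whenever $k,l$ share a group and }x_l>0.\end{aligned}\tag{1}$$

At the boundary, the partial derivatives are one-sided. They can equal $-\infty$ only when $1<\beta<2$. Under (S), we also use
$$\operatorname{gap}(x)=\max_{x'\text{ feasible}}\langle\nabla F(x),x-x'\rangle,$$
which vanishes exactly at KKT points when $\nabla F(x)$ is finite.

## 3. STOCHASTIC MIRROR DESCENT WITH STEEP KERNELS

### 3.1. Fiber Sampling and Mirror Step

Let $X_n$ and $M_n=H_nA_n^T$ be the mode-$n$ unfoldings, where $H_n$ is the Khatri–Rao product of the other factors. At each iteration, Algorithm 1 of [1] draws a uniform mode $n$ and a uniform set $\mathcal F_n$ of fibers of prescribed size, independently of the past. For the entry $x_k=A_n(i,r)$, the sampled gradient is

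$$\hat G_k=\frac1{|\mathcal F_n|I_n}\sum_{j\in\mathcal F_n}d'_\beta\big(X_n(j,i),M_n(j,i)\big)H_n(j,r).\tag{2}$$

Set $\hat G_k=0$ in the other modes. Then $\mathbb E_t\hat G^t=\nabla F(x^t)/N$, where $\mathbb E_t$ conditions on the past. Starting from a positive feasible $x^0$, the update is

$$x^{t+1}=\arg\min_{x\text{ feasible}}\ \langle\hat G^t,x\rangle+\frac1{\eta_t}\sum_kD_\phi(x_k,x_k^t),\tag{3}$$

where $D_\phi(y,z)=\phi(y)-\phi(z)-\phi'(z)(y-z)$.

We take $\phi''(y)=y^{-p}$ with $p=1$ or $p\ge2$. The entropy kernel has $p=1$, and the logarithmic kernel has $p=2$. For $\beta<1$, the kernel $y^{\beta-1}$ has $p=3-\beta$, up to a constant absorbed in the step size.

Put $b=1$ if $p\le2$ and $b=1/(p-1)$ otherwise. Until Section 5, let

$$\eta_t=\frac{\eta_0}{(t+1)^\gamma},\qquad\frac{1+b}{2+b}<\gamma\le1,\qquad\tau_t=1+\frac1N\sum_{\ell<t}\eta_\ell.\tag{4}$$

Every $\gamma\in(2/3,1]$ is admissible. We write $\log_j$ and $\exp_j$ for the $j$-fold logarithm and exponential. Functions of vectors act entrywise.

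### 3.2. Main Results

The loss does not determine the scales of individual columns. Let $\omega_{n,r}=\|A_n(:,r)\|_\infty$ and $\omega_r=\prod_n\omega_{n,r}$. The *balanced* point $\tilde x$ is obtained by multiplying $A_n(:,r)$ by $\omega_r^{1/N}/\omega_{n,r}$. It has the same rank-one terms as $x$. The algorithm itself does no balancing.

**Theorem 1.** *Let $\beta\ge1$ and $\phi(y)=-\log y$. Assume either (S), or (O) with $\eta_0\|X\|_\infty^\beta<1$. Then (3) is well defined, and the following hold almost surely.*

*(a) The sequence $x^t$ under (S), or $\tilde x^t$ under (O), converges to a KKT point $x^\star$.*

*(b) There are a random integer $0\le m\le d$, random pairwise orthogonal nonzero vectors $a_1,\dots,a_m$, and a random vector $c$ such that*

$$\log x^t=c-\sum_{j=1}^ma_j\log_j\tau_t+o(1).\tag{5}$$

*(c) $\tau_t\big(F(x^t)-F(x^\star)\big)\to\|a_1\|^2$, where $a_1=0$ if $m=0$.*

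**Theorem 2.** *Assume (S), $\beta\notin(1,2)$, and $p=1$ or $p\ge2$. Let $\mathcal E=\{\liminf_tF(x^t)<\infty\}$. Almost surely on $\mathcal E$, there is an $F^\star$ with $F(x^t)-F^\star=O(\tau_t^{-b})$, and the following hold.*

*(a) If $p\in\{1,2\}$, then $x^t$ converges to a KKT point.*

*(b) If $p>2$, then $\sum_t(\eta_t/\tau_t)\operatorname{gap}(x^t)<\infty$. In particular, some accumulation point is a KKT point.*

*Moreover, $\mathbb P(\mathcal E)=1$ if $\beta\ge2$, or if $\sup_t\mathbb E\|\hat G^t\|^2<\infty$ as assumed in [1]. In all cases, $\mathbb P(\mathcal E)\ge1-\exp(-c/\eta_0^2)$ for all small $\eta_0$, with $c>0$ independent of $\eta_0$.*

**Remark 1** (Scope)**.** No identifiability, strict complementarity, or isolation of stationary points is assumed. The step sizes and constraints are more specific than those in [1], and the non-steep kernels $y^\beta$ with $\beta>1$ are not treated. Section 5 shows that a restriction on the step sizes is necessary.

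## 4. CONVERGENCE ANALYSIS

Call the settings of Theorems 1 and 2 Cases I and II. Positive constants $c,C$ may change from line to line, and in pathwise statements they may depend on the run. The key step is Proposition 1 in Section 4.3. We first reduce the algorithm to its setting.

### 4.1. Stability

Define $u(x)=\log x$ if $p=2$, and $u(x)=x^{1-p/2}/(1-p/2)$ otherwise. For a vector $g$, let

$$(\Pi g)_k=x_k^{p/2}\big(g_k-\mu(g)\big),\qquad\mu(g)=\frac{\sum_lx_l^pg_l}{\sum_lx_l^p},$$

where the sums run over the group of $k$. Under (O), set $\mu=0$. Put $q=\Pi\nabla F$ and $\hat q=\Pi\hat G$. Group sums are constant, so along every positive feasible $C^1$ curve,

$$F'=\langle q,u'\rangle.\tag{6}$$

Let $\mathcal K_K$ be the set of positive feasible points with $\max P_{\boldsymbol i,r}\le K$ in Case I, and with $F\le K$ in Case II.

**Lemma 1.** *There is a $C_K$ such that a step of size $\eta\le1/C_K$ from $x\in\mathcal K_K$ satisfies*

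$$\|\hat q\|\le C_K,\qquad\|u^+-u+\eta\hat q\|+|F^+-F+\eta\langle q,\hat q\rangle|\le C_K\eta^2.$$

*Proof.* The first and second derivatives of $M_{\boldsymbol i}$ with respect to $\log x$ are $O(M_{\boldsymbol i})$. For $\beta\ge1$, those of $M_{\boldsymbol i}^\beta$, $M_{\boldsymbol i}^{\beta-1}$ and $\log M_{\boldsymbol i}$ are therefore bounded whenever $M$ is bounded. In Case II with $\beta\le1$, the bound $F\le K$ keeps $M_{\boldsymbol i}$ away from zero whenever $X_{\boldsymbol i}>0$.

Thus, in logarithmic coordinates, $F$ has bounded first and second derivatives within unit distance of $\mathcal K_K$. Also, $x_k^{p-1}\hat G_k$, $\mu(\hat G)$ and $\hat q$ are bounded on $\mathcal K_K$. In Case II, $\hat G$ itself is bounded there.

The optimality condition of (3) is

$$\phi'(x_k^+)=\phi'(x_k)-\eta(\hat G_k-\nu),\tag{7}$$

where $\nu$ is the multiplier of the group, and $\nu=0$ under (O). Hence $x_k^+=x_k\psi\big(\eta x_k^{p-1}(\hat G_k-\nu)\big)$ for a decreasing function $\psi(z)=1-z+O(z^2)$.

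Under (S), the change in a group sum is increasing in $\nu$. For bounded $\nu$, it equals $\eta(\nu-\mu(\hat G))\sum_lx_l^p+O(\eta^2)$, and $\sum_lx_l^p\ge c$. Its zero therefore satisfies $\nu=\mu(\hat G)+O(\eta)$. Under either constraint,

$$\log x_k^+-\log x_k=-\eta x_k^{p-1}\big(\hat G_k-\mu(\hat G)\big)+O(\eta^2).$$

In Case II, the remainder is $O(\eta^2x_k^{p-1})$. Taylor expansion of $u$ and $F$ in $\log x$ gives the claim, since under (S) we have $\sum_kx_k^p(\hat G_k-\mu(\hat G))=0$ in each group. ∎

Write $\Delta_t=\eta_t/N$, $\xi_t=\hat q_t-q_t/N$ and $\zeta_t=-\eta_t\langle q_t,\xi_t\rangle$. Both $\xi_t$ and $\zeta_t$ are martingale differences. For large $t$ and $x^t\in\mathcal K_K$, Lemma 1 gives

$$F(x^{t+1})\le F(x^t)-\Delta_t\|q_t\|^2+\zeta_t+C_K\eta_t^2.\tag{8}$$

**Lemma 2.** *Almost surely in Case I, and almost surely on $\mathcal E$ in Case II, the iterates remain in some $\mathcal K_K$ and $F(x^t)$ has a finite limit $F^\star$. The claims about $\mathbb P(\mathcal E)$ in Theorem 2 hold.*

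*Proof.* Under (S), steepness ensures that (3) has a unique positive solution. The products $P_{\boldsymbol i,r}$ are bounded by feasibility.

Under (O), put $\Xi=\|X\|_\infty^\beta$. Since $0\le P_{\boldsymbol i,r}\le M_{\boldsymbol i}$, we have $d'_\beta(X_{\boldsymbol i},M_{\boldsymbol i})P_{\boldsymbol i,r}\ge-\Xi$. Thus $x_k\hat G_k\ge-\Xi$, and the update $x_k^+=x_k/(1+\eta x_k\hat G_k)$ is well defined.

Still under (O), fix $P=P_{\boldsymbol i,r}$. Let $\pi>0$ be the probability that a sampled fiber contains $\boldsymbol i$. Set $g_t=\Xi/\pi$ on this event and $g_t=-\Xi$ otherwise, so that $\mathbb Eg_t\ge0$. As $P\to\infty$, the term $d'_\beta(X_{\boldsymbol i},M_{\boldsymbol i})P$ tends to infinity. Once $P$ exceeds a fixed threshold, its updated factor therefore satisfies $x_k\hat G_k\ge g_t$, and

$$\log P^{t+1}\le\log P^t-\eta_t(g_t-\mathbb Eg_t)+C\eta_t^2.$$

The added terms form an almost surely convergent series. So $\log P$ rises by a uniformly bounded amount during any stay above the threshold. A single step multiplies $P$ by at most $(1-\eta_0\Xi)^{-1}$. Hence $P^t$ is bounded.

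For every integer $K$, the series $\sum_t(\zeta_t\mathbf 1\{x^t\in\mathcal K_K\}+C_K\eta_t^2)$ converges almost surely. In Case II, (8) then shows that if $F(x^t)\le K-1$ at a sufficiently late time, $F\le K$ forever after. This proves confinement on $\mathcal E$. In both cases, (8) and $F\ge0$ now imply that $F(x^t)$ converges.

For the probability bound, take $K=F(x^0)+1$. Let $\eta_0$ be so small that (8) applies from the start and $C_K\sum_t\eta_t^2\le1/2$. Leaving $\mathcal K_K$ requires a martingale with increments $O(\eta_t)$ to exceed $1/2$. Azuma's maximal inequality bounds this probability by $\exp(-c/\eta_0^2)$.

If $\beta\ge2$, then $F$ is bounded under (S). Finally, let $\beta\le1$. A large value of $F$ forces $M_{\boldsymbol i}$ to be small for some $\boldsymbol i$ with $X_{\boldsymbol i}>0$. Choose $r$ with $P_{\boldsymbol i,r}\ge M_{\boldsymbol i}/R$. One factor $x_k$ of this product is at most $M_{\boldsymbol i}^{1/N}$. If the corresponding fiber is sampled, its term in (2) is at most $-cM_{\boldsymbol i}^{\beta-1-1/N}$, while all other terms are bounded above. Hence $\mathbb E_t\|\hat G^t\|^2\to\infty$ whenever $F(x^t)\to\infty$. Under the moment assumption, Fatou's lemma gives $\mathbb P(\mathcal E)=1$. ∎

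### 4.2. Absorbing the Noise

Fix a run as in Lemma 2. For $\tau_t\le\tau<\tau_{t+1}$, let $u(\tau)$, $h(\tau)$ and $q(\tau)$ be the values of $u$, $F-F^\star$ and $q$ at $x^t$. Differential relations in $\tau$ are understood almost everywhere.

**Lemma 3.** *For almost every such run, there are $\epsilon>0$ and locally absolutely continuous functions $U,V$, with $V\to0$, such that for large $\tau$,*

$$\begin{aligned}U'&=-q,&\|U-u\|&\le\tau^{-\epsilon},\\V'&\le-(1-\tau^{-\epsilon})\|q\|^2,\qquad&|V-h|&\le\tau^{-b-\epsilon}.\end{aligned}\tag{9}$$

*Proof.* By (4), we can choose $\rho$ with $b(1-\gamma)<\rho<2\gamma-1$. Note that $\rho<\gamma$. Take $\epsilon>0$ so small that

$$\tau_t^{b+2\epsilon}\log t=o(t^\rho),\qquad t^\rho\eta_t\tau_t^{2\epsilon}\to0,\qquad\sum_t\eta_t^2\tau_t^{4\epsilon}<\infty.$$

In the martingale estimates below, multiply $q_t$ and $\xi_t$ by $\mathbf 1\{x^t\in\mathcal K_K\}$. Doing so for each integer $K$ covers almost every confined run.

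Put $e_t=u_{t+1}-u_t+\Delta_tq_t=-\eta_t\xi_t+O(\eta_t^2)$. The series $\sum_t\tau_t^{2\epsilon}e_t$ converges almost surely, so Abel summation gives $\sum_{\ell\ge t}e_\ell=o(\tau_t^{-2\epsilon})$. Define $U(\tau_t)=u_t+\sum_{\ell\ge t}e_\ell$ and interpolate linearly. This gives the first line of (9).

Next, let $v_\ell=\zeta_\ell-\tau_\ell^{-2\epsilon}\Delta_\ell\|q_\ell\|^2$. Since $|\zeta_\ell|\le C\eta_\ell\|q_\ell\|$, Hoeffding's lemma gives $\mathbb E_\ell\exp(t^\rho v_\ell)\le1$ for all $\ell\ge t$, once $t$ is large. By the maximal inequality for nonnegative supermartingales,

$$\mathbb P\Big(\sup_{T\ge t}\sum_{\ell=t}^{T-1}v_\ell>2t^{-\rho}\log t\Big)\le t^{-2}.$$

The Borel–Cantelli lemma yields

$$0\le\Sigma_t:=\sup_{T\ge t}\sum_{\ell=t}^{T-1}(v_\ell+C_K\eta_\ell^2)=O(t^{-\rho}\log t).$$

Set $V(\tau_t)=h(\tau_t)+\Sigma_t$. Since $\Sigma_t\ge v_t+C_K\eta_t^2+\Sigma_{t+1}$, inequality (8) gives

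$$V(\tau_{t+1})\le V(\tau_t)-(1-\tau_t^{-2\epsilon})\Delta_t\|q_t\|^2.$$

Linear interpolation gives the second line of (9), because $h$ changes by $O(\eta_t)$ per step. ∎

### 4.3. Descent Paths

This subsection is deterministic. *Definable* refers to the o-minimal structure generated by restricted analytic functions and real powers [16]. Definability is preserved by suprema, limits and differentiation. The functions $\exp$ and $\log$ are definable on compact subintervals of their domains. We use three standard facts from [16] and [17, Sec. 4].

- Every definable family of nonempty sets has a definable selection.
- A definable function is $C^1$ outside a definable set with empty interior.
- For definable $f(z,\theta)$, there is a finite set of real exponents with the following property. For each $\theta$, either $f(z,\theta)=0$ for all small $z>0$, or $f(z,\theta)/z^\lambda$ has a finite nonzero limit as $z\downarrow0$ for one of these exponents $\lambda$.

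A *cusp* is a set of the form

$$\Gamma_L=\{\theta\in(0,1)^j:\ \theta_j<1/L,\ \ \theta_i<\theta_{i+1}^L\text{ for }i<j\},\qquad L\ge2.$$

We write $\theta^\lambda=\prod_i\theta_i^{\lambda_i}$, and $\asymp$ denotes equality up to positive constant factors.

**Lemma 4.** *On a sufficiently small cusp, a definable function $f$ is $C^1$, and it either vanishes identically or has constant sign with $|f|\asymp\theta^\lambda$ for some $\lambda$. If $f>0$, then $\theta_j\partial_j\log f$ is bounded on a cusp.*

*Proof.* We prove the dichotomy by induction on $j$, the case $j=0$ being trivial. Apply the third fact in $\theta_1$, with $\theta'=(\theta_2,\dots,\theta_j)$ as parameter. By induction applied to indicator functions, one alternative and one exponent hold throughout a cusp in $\theta'$.

Below a positive definable threshold for $\theta_1$, the function is then zero, or is within a factor of two of $c(\theta')\theta_1^{\lambda_1}$. Apply induction to $c$ and to the threshold. On a smaller cusp, the threshold exceeds $\theta_2^L$, or $1/L$ if $j=1$. This proves the dichotomy.

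In particular, every definable set contains a cusp or misses one. The set where $f$ is not $C^1$ has empty interior, so it misses one.

If $f>0$, doubling $\theta_j$ changes $\log f$ by a bounded amount. The definable function $\theta_j\partial_jf/f$ is zero, or has constant sign and varies by a bounded factor over this doubling. Integrating it against $d\theta_j/\theta_j$ shows that it is bounded. ∎

Adapting a term from [18], call a definable family $\mathcal L_\theta\subset(0,\infty)^d\times\mathbb R\times\mathbb R^d$, $\theta\in(0,1)^j$, *conservative* if

$$h'=\langle q,(\log y)'\rangle$$

along every $C^1$ curve $(y,h,q)$ in a single set $\mathcal L_\theta$. Put $\theta(\tau)=(1/\exp_j\tau,\dots,1/\exp_1\tau)$. The case $j=0$, with no parameter, is allowed.

A *descent path of level $j$* is a measurable triple $(u,h,q)(\tau)$ with two properties for large $\tau$:

- $(e^u,h,q)\in\mathcal L_{\theta(\tau)}$ for some conservative family.
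- The conclusion of Lemma 3 holds with $b=1$.

**Proposition 1.** *For every descent path, there are $m\le d$ pairwise orthogonal nonzero vectors $a_1,\dots,a_m$ such that $u+\sum_ia_i\log_i\tau$ converges. Moreover, $\tau h\to\|a_1\|^2$, where $a_1=0$ if $m=0$. If $u$ is bounded, then $m=0$ and $\int^\infty\|q\|\,d\tau<\infty$.*

The proof uses the following two estimates.

**Lemma 5.** *(a) For a conservative family, there is a cusp of pairs $(\theta,h)$ on which every $(y,h,q)\in\mathcal L_\theta$ satisfies $\|q\|\ge ch$.*

*(b) Let $\mathcal S_{\theta,\sigma}$ be a definable family of triples $(y,h,q)$. Let $e(y,h,q)$ be definable, with $|e|\le C(|h|+\|q\|)$. Suppose that along every $C^1$ curve $\sigma\mapsto(y,h,q)\in\mathcal S_{\theta,\sigma}$,*

$$|e|\le|\sigma h'|+\|q\|\,\|\sigma(\log y)'\|.\tag{10}$$

*Then there is a $\delta>0$ such that, for any fixed $C_0$ and all large $\tau$,*

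$$|e|\le C'\tau^{-\delta}(1+\|q\|^2)$$

*at all points of $\mathcal S_{\theta(\tau),1/\tau}$ with $|h|\le C_0$ and $\|\log y\|\le\delta\log\tau$.*

*Proof.* (a) On a small cusp, the level set at $(\theta,h)$ is always empty or always nonempty. In the second case, select $(y,q)$ definably, with $\|q\|$ within $h^2$ of its infimum on that level set. By Lemma 4,
$$1=\langle q,\partial_h\log y\rangle\le C\|q\|/h.$$
So the infimum is at least $h/C-h^2$.

(b) Let $E(\theta,\sigma,\kappa)$ be the supremum of $|e|$ over the points of $\mathcal S_{\theta,\sigma}$ with $\kappa\le y_k\le1/\kappa$ for all $k$ and $|h|,\|q\|\le1/\kappa$. Set $E=0$ if there are no such points. On a cusp, either $E=0$ or $E\asymp\theta^\lambda\sigma^{\lambda'}\kappa^{\lambda''}$.

In the second case, select points with $|e|\ge E/2$ definably. Lemma 4, applied to their derivatives, shows that their coordinates are monotone in $\sigma$ on a smaller cusp $\Gamma_L$. Integrating (10) gives

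$$\int E(\theta,\sigma,\kappa)\,\frac{d\sigma}\sigma\le C(\kappa)$$

over $\theta_j^{1/L}<\sigma<\kappa^L$, uniformly in $\theta$. The lower endpoint is zero if $j=0$.

It follows that $(\lambda,\lambda')$ has a nonzero component and that the first such component is positive. Otherwise, sending the appropriate coordinates of $\theta$ to zero would make the integral unbounded, and for $j=0$ the integral would diverge.

Each $\theta_i(\tau)$ is eventually smaller than any fixed power of the later coordinates and of $1/\tau$. Therefore $E(\theta(\tau),1/\tau,\tau^{-\delta})\le\tau^{-\delta}$ for small $\delta$ and large $\tau$. This proves the claim when $\|q\|\le\tau^\delta$. For larger $q$, it follows from $|e|\le C(C_0+\|q\|)$. ∎

*Proof of Proposition 1.* Put $s=\log\tau$, $\bar h=\tau h$ and $\bar q=\tau q$. A dot denotes $d/ds$. Note that $V$ eventually decreases to zero.

**Step 1: a priori bounds.** If $\tau$ is large and $V\ge1/\tau$, then $h\ge V/2$ and $(\theta(\tau),h)$ lies in the cusp of Lemma 5(a). Hence $V'\le-cV^2$. Thus $Z=\tau V$ satisfies $\dot Z\le Z-cZ^2$ whenever $Z\ge1$, so $\tau V$ and $\bar h$ are bounded. By (9),

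$$\int_s^{s+1}\|\bar q\|^2\,ds\le C\tau V(\tau)\le C.\tag{11}$$

Since $\dot U=-\bar q$, this gives $U=O(s)$.

**Step 2: a Lyapunov function near a ray.** Fix $a\in\mathbb R^d$ and define

$$\mathcal S_{\theta,\sigma}=\big\{\big((y_k\sigma^{-a_k})_k,\ h/\sigma,\ q/\sigma\big):(y,h,q)\in\mathcal L_\theta\big\}.$$

This family is conservative for fixed $(\theta,\sigma)$. Along a curve $(\bar y,\bar h,\bar q)$ parametrized by $\sigma$, conservativity of $\mathcal L_\theta$ gives

$$\bar h+\sigma\bar h'=\langle\bar q,\ \sigma(\log\bar y)'+a\rangle.$$

So Lemma 5(b) applies to $e=\bar h-\langle a,\bar q\rangle$ and supplies some $\delta>0$. Decrease $\epsilon$ so that $\epsilon\le\delta$.

Put $W=U+as$ and $\Lambda=\tau V-\langle a,W\rangle$. Then $\dot W=a-\bar q$, and (9) gives

$$\dot\Lambda\le-\|\bar q-a\|^2+\bar h-\langle a,\bar q\rangle+\tau^{-\epsilon}(1+\|\bar q\|^2).$$

Whenever $s$ is large and $\|W\|\le\delta s/2$, we obtain

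$$|\tau V-\langle a,\bar q\rangle|\le\varrho,\qquad\dot\Lambda\le-\|\dot W\|^2+\varrho,\tag{12}$$

where $\varrho=Ce^{-\epsilon s}(1+\|\bar q\|^2)$. By (11), $\int_s^\infty\varrho=O(e^{-\epsilon s})$.

**Step 3: the path selects one ray.** Let $a$ be an accumulation point of $-U/s$ with the smallest norm. We claim that $W=o(s)$.

Suppose not. Then there are $\rho\in(0,\delta/2]$ and times $s_k\to\infty$ with $W(s_k)=o(s_k)$, each followed by a first time $s_k'$ at which $\|W\|=\rho s$. Cauchy–Schwarz and (12) give

$$\frac{\|W(s_k')-W(s_k)\|^2}{s_k'}\le\int_{s_k}^{s_k'}\|\dot W\|^2\le\langle a,W(s_k')-W(s_k)\rangle+C.$$

Any accumulation point $v$ of $W(s_k')/s_k'$ therefore satisfies $\rho^2=\|v\|^2\le\langle a,v\rangle$. But $a-v$ is an accumulation point of $-U/s$, and $\|a-v\|^2\le\|a\|^2-\rho^2$. This contradicts the choice of $a$.

Thus (12) holds for all large $s$, and $\bar\Lambda=\Lambda+\int_s^\infty\varrho$ is eventually nonincreasing.

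**Step 4: $\bar\Lambda$ has a finite limit.** Suppose $\bar\Lambda\to-\infty$. On the part of $\mathcal S_{\theta,\sigma}$ where $|\bar h|\le C$, define $z=e^{\bar h}\prod_k\bar y_k^{-a_k}$. The triples $(\bar y,z,z(\bar q-a))$ form a conservative family with parameters $(\theta,\sigma)$.

Along the path, $\log z=\Lambda+o(1)$, so $z\to0$ and $\log z=o(s)$. Hence $(\theta(\tau),1/\tau,z)$ eventually lies in every cusp. Lemma 5(a) gives $\|\bar q-a\|\ge c$. Then (12) forces $\Lambda\le-c^2s+C$, contrary to $\Lambda=o(s)$.

So $\bar\Lambda\to\Lambda^\star\in\mathbb R$. Consequently, $\langle a,W\rangle$ is bounded and $\int^\infty\|\bar q-a\|^2ds<\infty$. By (12),
$$\int_s^{s+1}\big|\tau V-\|a\|^2\big|\,ds\to0.$$
Since $V$ is monotone, comparison with averages over short intervals on either side of $s$ gives $\tau V\to\|a\|^2$. The same holds for $\tau h$.

**Step 5: iteration.** If $a=0$, integrating the first inequality of (12) over $[s-1,s]$ gives $\tau V=O(e^{-\epsilon s})$. Then (11) yields $\int^\infty\|q\|\,d\tau=\int^\infty\|\bar q\|\,ds<\infty$, and $u$ converges. This case occurs whenever $u$ is bounded.

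If $a\ne0$, consider the following triple in the time variable $s$:

$$\big(u+as,\ \ \bar h-\langle a,u+as\rangle-\Lambda^\star,\ \ \bar q-a\big).$$

It is a descent path of level $j+1$. Its family is obtained from $\mathcal S_{\theta,\sigma}$, and is definable after restricting $\prod_k\bar y_k^{a_k}$ to a compact subinterval of $(0,\infty)$, as Step 4 allows. The functions $W$ and $\bar\Lambda-\Lambda^\star$ satisfy (9) with errors $O(e^{-\epsilon s})$.

Set $a_1=a$ and repeat the argument on the new path. Its inner product with $a_1$ is bounded, so the next vector is orthogonal to $a_1$. Inductively, the inner products with all earlier vectors stay bounded, and each new vector is orthogonal to them. After at most $d$ nonzero vectors, the zero vector occurs and the remaining path converges. ∎

### 4.4. Proof of Theorems 1 and 2(a)

Let $p\in\{1,2\}$. Choose $K$ so that the run stays in $\mathcal K_K\cap\{F\le K\}$. On this set, the triples $(e^{u(x)},F(x)-F^\star,q(x))$ form a definable set. Indeed, every logarithm in $F$ has its argument in a compact subinterval of $(0,\infty)$, and $u$ is bounded if $p=1$. The set is conservative by (6).

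By Lemma 3, the run is a descent path of level zero. Proposition 1 gives (5) for $p=2$, convergence of $x^t$ for $p=1$, and the stated rates for $F-F^\star$.

By (5), every monomial in the entries, with real exponents, converges in $[0,\infty]$. Under (S), $x^t$ therefore converges. Under (O), the bounded products $P_{\boldsymbol i,r}$ converge, and so do the columns $A_n(:,r)/\omega_{n,r}$. Thus $\tilde x^t$ converges. In either case, the limit satisfies $F(x^\star)=F^\star$. It remains to verify (1).

For each sample, $\hat G_k$ is upper semicontinuous at $x^\star$, and it is continuous there if $x_k^\star>0$. Only the terms $-XM^{\beta-2}H_n(j,r)$ with $1<\beta<2$ need comment. They are nonpositive and are read as zero when $XH_n(j,r)=0$. Their products with $x_k$ are $O(M^{\beta-1})$, and they tend to $-\infty$ if $M\to0$ while $XH_n(j,r)$ has a positive limit.

We also use the martingale convergence theorem in the following form: $\sum_t\eta_t(Z_t-\mathbb E_tZ_t)$ converges almost surely on the event that $\mathbb E_tZ_t^2$ is bounded. It is applied to countably many sequences $Z_t$.

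**Simplex constraints.** We adapt the usual argument in dual variables; compare [12]. Suppose that $k,l$ share a group, $x_l^\star>0$, and $\partial_kF(x^\star)<\partial_lF(x^\star)$. For a large integer $L$, the variables $Z_t=\max(\hat G_k^t,-L)-\hat G_l^t$ have bounded conditional second moments, and $\limsup_t\mathbb E_tZ_t<0$. Hence $\sum_t\eta_tZ_t=-\infty$.

By (7), $\phi'(x_k^t)-\phi'(x_l^t)\to+\infty$. This is impossible, since $x_k^t$ is bounded and $x_l^t\to x_l^\star>0$.

**Orthant constraints.** The quantities $q_k=x_k\partial_kF$ and $x_k\hat G_k$ are unchanged by balancing. Thus $q_t$ converges, and its limit is zero because $\int^\infty\|q\|^2d\tau<\infty$. This gives $\partial_kF(x^\star)=0$ whenever $x_k^\star>0$.

If $\omega_r\to0$, all columns of component $r$ vanish at $x^\star$. Since $N\ge2$, so do their partial derivatives.

Now let $\omega_r$ have a positive limit, and write $a=a_1$. By (5), $\omega_{n,r}=\tau^{\kappa_n+o(1)}$, where $-\kappa_n$ is the smallest entry of $a$ in column $(n,r)$. Also $\sum_n\kappa_n=0$. We claim that

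$$\kappa_n<1\quad\text{for every }n.\tag{13}$$

The sum of $q$ over column $(n,r)$ equals $|\mathcal I|^{-1}\sum_{\boldsymbol i}d'_\beta(X_{\boldsymbol i},M_{\boldsymbol i})P_{\boldsymbol i,r}$, which does not depend on $n$. Since $U'=-q$, the sums of $a$ over these $N$ columns are equal.

Suppose $\kappa_n\ge1$. For $k$ in column $(n,r)$, (2) gives $\hat G_k\le C/\omega_{n,r}$. Summing (7) gives $1/x_k^t\le\tau_t^{o(1)}$. So all entries of $a$ in this column are nonpositive, and their sum is at most $-\kappa_n<0$. But some other column has $\kappa_{n'}<0$, and its sum is positive. This proves (13).

Finally, suppose $\partial_kF(x^\star)<0$ for some $k$ in column $(n,r)$. We have

$$\log x_k^{t+1}\ge\log x_k^t-\eta_t\tilde x_k^t\max\big(\hat G_k(\tilde x^t),-L\big).$$

For large $L$, the maximum eventually has conditional mean at most $-c$. Martingale convergence gives

$$\log x_k^T\ge-C+c\sum_{t<T}\eta_t\tilde x_k^t.$$

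In particular, $x_k^t$ is bounded away from zero. By (13), $\tilde x_k^t\ge\tau_t^{-1+\epsilon}$ eventually, for some $\epsilon>0$. The last display then gives $\log x_k^T\ge c\tau_T^\epsilon-C$, contradicting (5). ∎

### 4.5. Proof of Theorem 2(b)

Let $p>2$ and $\alpha=(1-b)/2$. By (7), $x_k^{1-p}$ grows by at most $C\eta_t$ per step. Hence

$$x_k\ge c\tau^{-b},\qquad\|u\|\le C\tau^\alpha.\tag{14}$$

Let $q^{(2)}$ be defined like $q$, but with exponent $2$. Apply Lemma 5(a) to the conservative set $\{(x,F-F^\star,q^{(2)}):x\in\mathcal K_K\}$. A weighted mean minimizes the corresponding weighted sum of squares, so for small $h>0$,

$$\|q\|^2\ge(\min_kx_k)^{p-2}\|q^{(2)}\|^2\ge c\tau^{b-1}h^2.$$

Therefore $Z=\tau^bV$ satisfies $\tau Z'\le bZ-cZ^2$ whenever $Z\ge1$ and $\tau$ is large. It follows that $V$ and $h$ are $O(\tau^{-b})$.

Put $s=\log\tau$, $\sigma=1/\tau$, and

$$w=\tau^{-\alpha}u,\qquad\bar h=\tau^bh,\qquad\bar q=\tau^{1-\alpha}q.$$

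By (9), $\int_s^{s+1}\|\bar q\|^2ds\le C$. Let $\mathcal S_\sigma$ consist of the triples $(e^w,\bar h,\bar q)$ that arise from $x\in\mathcal K_K$ with $\|w\|\le C$. By (6), this family is conservative for fixed $\sigma$. Along curves parametrized by $\sigma$, (6) gives

$$b\bar h+\alpha\langle w,\bar q\rangle=\langle\bar q,\sigma w'\rangle-\sigma\bar h'.$$

Lemma 5(b) therefore bounds the left side, along the run, by $C\tau^{-\delta}(1+\|\bar q\|^2)$ in absolute value.

Let $W=\tau^{-\alpha}U$ and $\Lambda=\tau^bV+\alpha\|W\|^2/2$. Then $\dot W=-\bar q-\alpha W$. Using (9) and decreasing $\epsilon$ if necessary,

$$\begin{aligned}\dot\Lambda&\le-\|\bar q+\alpha W\|^2+b\tau^bV+\alpha\langle W,\bar q\rangle+\tau^{-\epsilon}\|\bar q\|^2\\&\le-\|\bar q+\alpha w\|^2+\varrho,\end{aligned}$$

where $\varrho=Ce^{-\epsilon s}(1+\|\bar q\|^2)$. The bounded function $\Lambda+\int_s^\infty\varrho$ thus decreases to a limit $\Lambda^\star$.

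With $\tilde q=\bar q+\alpha w$, the triple $(w,\ \bar h+\alpha\|w\|^2/2-\Lambda^\star,\ \tilde q)$ is a descent path of level one in time $s$. The functions required in (9) are

$$W-\alpha\int_s^\infty(W-w)\qquad\text{and}\qquad\Lambda+\int_s^\infty\varrho-\Lambda^\star.$$

Since $w$ is bounded, Proposition 1 gives $\int^\infty\|\tilde q\|\,ds<\infty$.

Direct substitution shows that

$$\tilde q_k=(\tau^bx_k)^{p/2}\Big(\partial_kF-\mu(\nabla F)-\frac{b\,x_k^{1-p}}\tau\Big).$$

By (14), the prefactor is bounded below. So $\partial_kF-\mu(\nabla F)$ is within $C\|\tilde q\|$ of the positive number $bx_k^{1-p}/\tau$. Subtracting $\mu(\nabla F)$ within each group does not change the gap, and hence

$$\operatorname{gap}(x)\le C\|\tilde q\|+\frac b\tau\sum_kx_k^{2-p}\le C\big(\|\tilde q\|+\tau^{-b}\big).$$

Integrating against $ds=d\tau/\tau$ proves summability. Since $\sum_t\eta_t/\tau_t=\infty$, the gap tends to zero along a subsequence. Continuity of $\nabla F$ on the compact closure of $\mathcal K_K$ gives a KKT accumulation point. ∎

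## 5. SLOWLY DIMINISHING STEP SIZES

The experiments in [1] use $\gamma=0.02$. The next result shows that Theorems 1 and 2(a) do not extend to such schedules, even with compact constraints and bounded gradients.

**Proposition 2.** *Let $0<\gamma<1/2$, $\beta=1$ and $p\in\{1,2\}$. There is an instance of type (S) on which, with probability arbitrarily close to one for a suitable positive initialization, the iterates do not converge and have a non-KKT accumulation point.*

*Proof.* Take $X=0\in\mathbb R^{1\times2}$, sample one fiber per step, and let

$$A_1=\begin{pmatrix}z_1&z_2&z_3&\tfrac12\end{pmatrix},\qquad A_2=\begin{pmatrix}3&2-y&1&y\\1&2&3&1\end{pmatrix}.$$

The nontrivial groups are $(z_1,z_2,z_3)$, with sum one, and $(2-y,y)$. Start at $z=(1/6,2/3,1/6)$ and a small $y^0>0$. Define

$$S=\tfrac12\big(\phi'(z_1)-\phi'(z_3)\big),\quad B=\phi'(z_2)-\tfrac12\big(\phi'(z_1)+\phi'(z_3)\big),\quad Z=\phi'(2-y)-\phi'(y).$$

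By (7), a mode-1 step adds either $(-\eta_t,\eta_ty)$ or $(\eta_t,0)$ to $(S,B)$, with equal probabilities. A mode-2 step adds $\eta_t(1/2-z_2)/2$ to $Z$. For both kernels, $y\le2/Z$ when $Z>0$. Also,

$$\phi'(z_2)=B-|S|+\phi'(\max\{z_1,z_3\}).\tag{15}$$

Thus $z_2\le1/4$ whenever $|S|\ge B+C_0$, where $C_0=\phi'(1)-\phi'(1/4)$.

Fix $0<\delta<1/2-\gamma$ and put $\chi_t=\mathbf 1\{|S_t|<B_0+C_0+t^\delta\}$. The walk $S_t$ has independent symmetric increments and variance of order $t^{1-2\gamma}$. The Berry–Esseen theorem gives $\mathbb E\chi_t=O(t^{\delta+\gamma-1/2})$. Markov's inequality and Borel–Cantelli along dyadic times then give $\sum_{t<T}\eta_t\chi_t=o(\tau_T)$ almost surely. With $n_t$ denoting the sampled mode, the strong law shows that

$$Y_T:=\tfrac12\sum_{t<T}\eta_t\mathbf 1\{n_t=2\}\big(\tfrac14-\chi_t\big)$$

satisfies $Y_T/\tau_T\to1/8$ almost surely.

The law of $Y$ does not depend on $y^0$, while $Z_0\to\infty$ as $y^0\to0$. So the event $\{Y_t\ge\tau_t/10-Z_0/2\text{ for all }t\}$ has probability tending to one.

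On this event, we show by induction that $B_t\le B_0+t^\delta$. If this holds for all $t<T$, then $Z_t\ge Z_0+Y_t$ for those $t$, and

$$B_T-B_0\le\sum_{t<T}\frac{2\eta_t}{Z_0/2+\tau_t/10}\le T^\delta.$$

The last inequality holds for all $T\ge1$ once $Z_0$ is large. Indeed, the sum is $O(1+\log T)$ uniformly in $Z_0$, and it tends to zero for each fixed $T$ as $Z_0\to\infty$.

Consequently, $y^t\to0$, and $z_2^t\le1/4$ infinitely often. The walk $S_t$ has diverging variance and vanishing increments, so almost surely it changes sign infinitely often and tends to zero along a subsequence. Since $B_t\ge B_0=\phi'(2/3)-\phi'(1/6)$, (15) forces $\liminf z_2^t\ge2/3$ along that subsequence.

The iterates therefore do not converge, and they accumulate at a point with $y=0$ and $z_2\ge2/3$. At this point, the positive entry $2-y$ has partial derivative $z_2/2\ge1/3$, while the entry $y$ has partial derivative $1/4$. This violates (1). ∎

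## 6. CONCLUSION

With the logarithmic kernel and step exponent in $(2/3,1]$, fiber-sampled stochastic MD converges almost surely, up to scaling, to a KKT point for every $\beta\ge1$. Neither compactness nor a gradient moment bound is needed. Under simplex constraints, the same analysis gives KKT guarantees for all three steep kernels of [1]. Two questions remain open: the exponents $1/2\le\gamma\le2/3$ for the entropy and logarithmic kernels, and whole-sequence convergence for inverse power kernels.
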